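# A Short Proof of Duality for Generalized Vector Variational Inequalities with Set-Valued Maps

Claude

*Autonomous unpublished manuscript*

**Abstract** We give a short proof of the duality theorem of Sach, Kim, Tuan and Lee for generalized vector variational inequalities, under the original assumptions. The primal and dual problems are written as one pair of inclusions, with a set-valued map $F$ in the first problem and its biconjugate $F^{**}$ in the second. The same description yields the three other duality theorems of these authors, including those for Benson proper efficiency, without auxiliary lemmas. For locally convex spaces and a convex ordering cone with compact base, we also shorten the proof of their criterion for Benson proper subdifferentiability and remove its interior point assumption.

**Keywords** Vector variational inequalities · Duality · Conjugate maps · Fenchel–Young inequality · Benson proper efficiency

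## 1 Introduction

Duality for variational inequalities goes back to Mosco [1], who used the Fenchel conjugate to construct a dual inequality. Vector versions were proposed in [2, 3]. Sach, Kim, Tuan and Lee [4] gave counterexamples to duality statements for those versions and introduced new dual problems. Their main result [4, Theorem 2.2] says that each primal solution gives a dual solution, and that the converse holds at points $x_0$ where $F^{**}(x_0)\subset F(x_0)$. It requires neither convexity nor continuity. Three variants are given in [4, Theorems 2.3, 3.1, 3.2]. Later duality schemes for related problems can be found in [5, 6].

In this paper, we prove all four theorems by describing the two solution sets and comparing the descriptions. In [4], each direction is verified separately, and the verification is repeated for proper efficiency. The converse under the assumption $C\cup -C=Y$ on the ordering set passes there through a lemma and two further propositions. Here, the converse part of the main theorem and both parts of its Benson analogue are read off from the descriptions. The direct part needs one more observation, that a certain set can be written as a union in two ways. This observation also replaces the lemma and the propositions.

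The ingredients are classical. Reading a variational inequality as the case of equality in the Fenchel–Young inequality is the idea behind [1]. Conjugate maps defined by efficient points are due to Tanino and Sawaragi [7]; see also [8, Chap. 6]. Their theory contains a Fenchel–Young inequality and the link between subdifferentiability and the inclusion $F(x)\subset F^{**}(x)$, and it is the closest antecedent of our argument besides [4]. The same inequality occurs as formula (24) in the proof in [4], which is itself elementary. Our simplification of the duality theorems thus consists in removing steps, and we claim no new inequality.

Section 2 treats the main theorem and its first variant. Section 3 treats proper efficiency. It ends with a direct proof of the subdifferentiability criterion of [4, Lemma 3.1], which avoids both the cone separation theorem of [9] and the interior point assumption used in [4].

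## 2 Duality for Problems Defined by Fenchel Conjugate Maps

We use the setting of [4]. Thus $Y$ is a real topological vector space, $C\subset Y$ is any set containing $0$, and $C_0=C\setminus\{0\}$ is nonempty. For $A\subset Y$, put

$$\operatorname{Max}A=\{a\in A:[A-a]\cap C_0=\emptyset\}.$$

Fix a set $X$, a nonempty family $\mathcal U$ of maps from $X$ to $Y$, and set-valued maps $F:X\to2^Y$ and $G:X\to2^{\mathcal U}$. Empty values are allowed, and $\operatorname{gr}$ denotes the graph of a set-valued map. For $u\in\mathcal U$, $x\in X$ and $\mathcal F:\mathcal U\to2^Y$, put

$$A(u,F)=\{u(x')-y:(x',y)\in\operatorname{gr}F\},$$

$$A^*(x,\mathcal F)=\{u'(x)-v:(u',v)\in\operatorname{gr}\mathcal F\}.$$

**Definition 2.1** The Fenchel conjugate and biconjugate of $F$ are given by

$$F^*(u)=\operatorname{Max}A(u,F),\qquad F^{**}(x)=\operatorname{Max}A^*(x,F^*).$$

**Problem (P).** Find $(x_0,y_0,u_0)$ with $y_0\in F(x_0)$, $u_0\in G(x_0)$ and

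$$\{A(u_0,F)-[u_0(x_0)-y_0]\}\cap C_0=\emptyset.\tag{1}$$

**Problem (D).** Find $(u_0,v_0,x_0)$ with $v_0\in F^*(u_0)$, $u_0\in G(x_0)$ and

$$\{A^*(x_0,F^*)-[u_0(x_0)-v_0]\}\cap C_0=\emptyset.\tag{2}$$

The solution sets are written $\operatorname{sol}(\mathrm P)$ and $\operatorname{sol}(\mathrm D)$. In all the theorems below, $x_0\in X$, $u_0\in\mathcal U$ and $y_0,v_0\in Y$ are related by

$$u_0\in G(x_0),\qquad y_0+v_0=u_0(x_0).\tag{3}$$

This is only notation. The first condition is part of both problems, and the second defines either of $y_0,v_0$ from the other.

**Theorem 2.1** [4, Theorem 2.2]

(i) *If $(x_0,y_0,u_0)\in\operatorname{sol}(\mathrm P)$, then $v_0\in F^*(u_0)$, $(u_0,v_0,x_0)\in\operatorname{sol}(\mathrm D)$ and $y_0\in F^{**}(x_0)$.*

(ii) *If $(u_0,v_0,x_0)\in\operatorname{sol}(\mathrm D)$ and $F^{**}(x_0)\subset F(x_0)$, then $y_0\in F(x_0)$ and $(x_0,y_0,u_0)\in\operatorname{sol}(\mathrm P)$.*

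*Proof* When $y_0\in F(x_0)$, the point $v_0$ lies in $A(u_0,F)$, and (1) says that it is maximal there. When $v_0\in F^*(u_0)$, the point $y_0$ lies in $A^*(x_0,F^*)$, and (2) says that it is maximal there. Hence

$$(x_0,y_0,u_0)\in\operatorname{sol}(\mathrm P)\iff v_0\in F^*(u_0)\ \text{ and }\ y_0\in F(x_0),\tag{4}$$

$$(u_0,v_0,x_0)\in\operatorname{sol}(\mathrm D)\iff v_0\in F^*(u_0)\ \text{ and }\ y_0\in F^{**}(x_0).\tag{5}$$

This proves (ii) and reduces (i) to checking (2). Grouping the vectors $u(x)-y-v$ first by $(x,y)$ and then by $(u,v)$ gives

$$\bigcup_{(x,y)\in\operatorname{gr}F}[A^*(x,F^*)-y]=\bigcup_{(u,v)\in\operatorname{gr}F^*}[A(u,F)-v]\subset Y\setminus C_0,\tag{6}$$

where the inclusion holds by the definition of $F^*$. Taking $(x,y)=(x_0,y_0)$ on the left gives (2). □

Relation (6) is the Fenchel–Young inequality. It holds for every $F$, whether or not the problems have solutions.

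*Remark 2.1* The inclusion in (ii) is necessary if the conclusion is to hold for every $G$. Indeed, let $y\in F^{**}(x_0)\setminus F(x_0)$. Write $y=u(x_0)-v$ with $v\in F^*(u)$, and take $G\equiv\{u\}$. Then $(u,v,x_0)$ solves (D) by (5), while $(x_0,y,u)$ does not solve (P).

The next theorem uses the condition

$$F(x_0)\cap A^*(x_0,F^*)\ne\emptyset.\tag{7}$$

**Theorem 2.2** [4, Theorem 2.3]

(i) *If $(x_0,y_0,u_0)\in\operatorname{sol}(\mathrm P)$, then (7) holds, $v_0\in F^*(u_0)$ and $(u_0,v_0,x_0)\in\operatorname{sol}(\mathrm D)$.*

(ii) *Assume that $C\cup-C=Y$ and that (7) holds. If $(u_0,v_0,x_0)\in\operatorname{sol}(\mathrm D)$, then $y_0\in F(x_0)$ and $(x_0,y_0,u_0)\in\operatorname{sol}(\mathrm P)$.*

*Proof* (i) This follows from Theorem 2.1(i), which places $y_0$ in the intersection in (7).

(ii) Let $q$ belong to that intersection. By (5), $y_0$ is a maximal point of $A^*(x_0,F^*)$, so $q-y_0\notin C_0$. By (6) with $(x,y)=(x_0,q)$, also $y_0-q\notin C_0$. Since $C\cup-C=Y$, we get $y_0=q\in F(x_0)$, and (4) applies. □

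## 3 Duality for Problems Defined by Proper Conjugate Maps

We keep the setting of Sect. 2 and the notation (3). Write $\operatorname{cone}A=\{\lambda a:\lambda\ge0,\ a\in A\}$, and let $\operatorname{cl}$ denote closure. Proper efficiency in the sense of Benson [10] corresponds to the set

$$\operatorname{BMax}A=\{a\in A:\operatorname{cl}\operatorname{cone}[A-a-C]\cap C=\{0\}\}.$$

Since $0\in C$, we have $A-a\subset\operatorname{cl}\operatorname{cone}[A-a-C]$. Hence $\operatorname{BMax}A\subset\operatorname{Max}A$.

**Definition 3.1** The Benson conjugate and biconjugate of $F$ are given by

$$F_{\mathrm B}^*(u)=\operatorname{BMax}A(u,F),\qquad F_{\mathrm B}^{**}(x)=\operatorname{BMax}A^*(x,F_{\mathrm B}^*).$$

**Problem $(\mathrm{P_B})$.** Find $(x_0,y_0,u_0)$ with $y_0\in F(x_0)$, $u_0\in G(x_0)$ and

$$\operatorname{cl}\operatorname{cone}\{A(u_0,F)-[u_0(x_0)-y_0]-C\}\cap C=\{0\}.\tag{8}$$

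**Problem $(\mathrm{D_B})$.** Find $(u_0,v_0,x_0)$ with $v_0\in F_{\mathrm B}^*(u_0)$, $u_0\in G(x_0)$ and

$$\operatorname{cl}\operatorname{cone}\{A^*(x_0,F_{\mathrm B}^*)-[u_0(x_0)-v_0]-C\}\cap C=\{0\}.\tag{9}$$

**Theorem 3.1** [4, Theorem 3.1]

(i) *If $(x_0,y_0,u_0)\in\operatorname{sol}(\mathrm{P_B})$ and $y_0\in F_{\mathrm B}^{**}(x_0)$, then $v_0\in F_{\mathrm B}^*(u_0)$ and $(u_0,v_0,x_0)\in\operatorname{sol}(\mathrm{D_B})$.*

(ii) *If $(u_0,v_0,x_0)\in\operatorname{sol}(\mathrm{D_B})$ and $F_{\mathrm B}^{**}(x_0)\subset F(x_0)$, then $y_0\in F(x_0)$ and $(x_0,y_0,u_0)\in\operatorname{sol}(\mathrm{P_B})$.*

*Proof* When $y_0\in F(x_0)$, we have $v_0\in A(u_0,F)$, so (8) means $v_0\in F_{\mathrm B}^*(u_0)$. When $v_0\in F_{\mathrm B}^*(u_0)$, we have $y_0\in A^*(x_0,F_{\mathrm B}^*)$, so (9) means $y_0\in F_{\mathrm B}^{**}(x_0)$. Thus

$$(x_0,y_0,u_0)\in\operatorname{sol}(\mathrm{P_B})\iff v_0\in F_{\mathrm B}^*(u_0)\ \text{ and }\ y_0\in F(x_0),\tag{10}$$

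$$(u_0,v_0,x_0)\in\operatorname{sol}(\mathrm{D_B})\iff v_0\in F_{\mathrm B}^*(u_0)\ \text{ and }\ y_0\in F_{\mathrm B}^{**}(x_0).\tag{11}$$

Both assertions follow. □

The counterpart of (7) is

$$F(x_0)\cap A^*(x_0,F_{\mathrm B}^*)\neq\emptyset.\tag{12}$$

**Theorem 3.2** [4, Theorem 3.2]

(i) *If $(x_0,y_0,u_0)\in\operatorname{sol}(\mathrm{P_B})$ and $y_0\in F_{\mathrm B}^{**}(x_0)$, then (12) holds, $v_0\in F_{\mathrm B}^*(u_0)$ and $(u_0,v_0,x_0)\in\operatorname{sol}(\mathrm{D_B})$.*

(ii) *Assume that $C\cup-C=Y$ and that (12) holds. If $(u_0,v_0,x_0)\in\operatorname{sol}(\mathrm{D_B})$, then $y_0\in F(x_0)$ and $(x_0,y_0,u_0)\in\operatorname{sol}(\mathrm{P_B})$.*

*Proof* (i) The point $y_0$ lies in the intersection in (12). The rest is Theorem 3.1(i).

(ii) Let $q$ belong to that intersection. By (11) and the inclusion $\operatorname{BMax}A\subset\operatorname{Max}A$,

$$y_0\in\operatorname{Max}A^*(x_0,F_{\mathrm B}^*)\subset A^*(x_0,F^*).$$

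Maximality gives $q-y_0\notin C_0$, and (6) gives $y_0-q\notin C_0$. Hence $y_0=q\in F(x_0)$, and (10) applies. □

By (11), the assumption $y_0\in F_{\mathrm B}^{**}(x_0)$ is necessary for the conclusion of Theorem 3.1(i). The following example shows that a primal solution need not satisfy it.

*Example 3.1* Let $X=\mathbb R$, $Y=\mathbb R^2$ and $C=\mathbb R^2_+$. Let $\mathcal U$ consist of the linear maps, identified with vectors of $\mathbb R^2$, and take $F\equiv\{0\}$ and $G\equiv\{0\}$. Then $A(u,F)=\mathbb Ru$, and the zero triplet solves $(\mathrm{P_B})$.

For $u=(1,-\varepsilon)$ with $\varepsilon>0$, the set $\mathbb Ru-C$ lies in the closed half-plane $\{z:\varepsilon z_1+z_2\le0\}$, which meets $C$ only at $0$. Therefore $F_{\mathrm B}^*(u)=\mathbb Ru$, and $(1,-\varepsilon)\in A^*(0,F_{\mathrm B}^*)$. Letting $\varepsilon\to0$, we obtain

$$(1,0)\in\operatorname{cl}\operatorname{cone}[A^*(0,F_{\mathrm B}^*)-C]\cap C.$$

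So $0\notin F_{\mathrm B}^{**}(0)$, and the zero triplet does not solve $(\mathrm{D_B})$.

We finally turn to subdifferentiability, which is used in [4] as a tool for verifying the inclusion in Theorem 3.1(ii). None of the proofs above depends on what follows.

**Definition 3.2** [4] The map $F$ is Benson properly subdifferentiable at $(x_0,y_0)\in\operatorname{gr}F$ if $u(x_0)-y_0\in F_{\mathrm B}^*(u)$ for some $u\in\mathcal U$.

From now on, $X$ and $Y$ are real locally convex spaces, and $\mathcal U$ is the space of continuous linear maps from $X$ to $Y$. The set $C$ is a convex cone with a compact base $\Delta$; that is, $\Delta$ is compact and convex, $0\notin\operatorname{cl}\Delta$ and $C=\operatorname{cone}\Delta$. Put $\mathcal C=\{0\}\times C\subset X\times Y$.

We use the strict separation theorem [11, Theorem 3.4]: if $K$ and $B$ are disjoint nonempty convex sets in a real locally convex space, with $K$ closed and $B$ compact, then $\sup_K\ell<\inf_B\ell$ for some continuous linear functional $\ell$. Applying it to a base of the ordering cone is a standard device in the scalarization of properly efficient points. The next result is [4, Lemma 3.1] without the assumption that $x_0$ is interior to the domain of $F$.

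**Proposition 3.1** *Under the above assumptions on $X$, $Y$, $\mathcal U$ and $C$, let $(x_0,y_0)\in\operatorname{gr}F$. Suppose that a closed convex cone $K\subset X\times Y$ contains $(x_0,y_0)-\operatorname{gr}F$ and meets $\mathcal C$ only at the origin. Then $F$ is Benson properly subdifferentiable at $(x_0,y_0)$.*

*Proof* Separate $K$ strictly from $\{0\}\times\Delta$ by a functional $\ell(x,y)=x^*(x)+y^*(y)$. Since $K$ is a cone, $\sup_K\ell=0$. Thus $y^*>0$ on $\Delta$, and hence on $C_0$. Choose $c_0\in C$ with $y^*(c_0)=1$, and set $u(x)=-x^*(x)c_0$. For $(x,y)\in\operatorname{gr}F$ and $c\in C$,

$$y^*\big(u(x)-y-[u(x_0)-y_0]-c\big)=\ell(x_0-x,\,y_0-y)-y^*(c)\le0.$$

So $y^*\le0$ on $\operatorname{cl}\operatorname{cone}\{A(u,F)-[u(x_0)-y_0]-C\}$, and this cone meets $C$ exactly in $\{0\}$. As $u(x_0)-y_0\in A(u,F)$, we conclude that $u(x_0)-y_0\in F_{\mathrm B}^*(u)$. □

The sufficient condition of [4, Proposition 3.5] now becomes a characterization.

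**Corollary 3.1** *Under the same assumptions on $X$, $Y$, $\mathcal U$ and $C$, let $(x_0,y_0)\in\operatorname{gr}F$, and suppose that*

$$K_0=\operatorname{cl}\operatorname{cone}[(x_0,y_0)-\operatorname{gr}F-\mathcal C]$$

*is convex. Then $F$ is Benson properly subdifferentiable at $(x_0,y_0)$ if and only if $K_0\cap\mathcal C=\{(0,0)\}$.*

*Proof* Sufficiency is Proposition 3.1 with $K=K_0$. Conversely, let $u(x_0)-y_0\in F_{\mathrm B}^*(u)$. The continuous linear map $T(x,y)=y-u(x)$ sends $K_0$ into $\operatorname{cl}\operatorname{cone}\{A(u,F)-[u(x_0)-y_0]-C\}$, which meets $C$ only at $0$. Since $T(0,c)=c$, every $(0,c)\in K_0\cap\mathcal C$ has $c=0$. □

## References

1. Mosco, U.: Dual variational inequalities. J. Math. Anal. Appl. **40**, 202–206 (1972)
2. Yang, X.Q.: Vector variational inequality and its duality. Nonlinear Anal. **21**, 869–877 (1993)
3. Lee, G.M., Kim, D.S., Lee, B.S., Chen, G.Y.: Generalized vector variational inequality and its duality for set-valued maps. Appl. Math. Lett. **11**, 21–26 (1998)
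4. Sach, P.H., Kim, D.S., Tuan, L.A., Lee, G.M.: Duality results for generalized vector variational inequalities with set-valued maps. J. Optim. Theory Appl. **136**, 105–123 (2008)
5. Fu, H.-Y., Dan, B., Liu, X.-Y.: Existence and duality of generalized ε-vector equilibrium problems. J. Appl. Math. **2012**, Article ID 674512 (2012)
6. Yang, X.Q.: Lagrange duality of vector variational inequalities. J. Appl. Numer. Optim. **5**, 149–161 (2023)
7. Tanino, T., Sawaragi, Y.: Conjugate maps and duality in multiobjective optimization. J. Optim. Theory Appl. **31**, 473–499 (1980)
8. Sawaragi, Y., Nakayama, H., Tanino, T.: Theory of Multiobjective Optimization. Academic Press, Orlando (1985)
9. Dauer, J.P., Saleh, O.A.: A characterization of proper minimal points as solutions of sublinear optimization problems. J. Math. Anal. Appl. **178**, 227–246 (1993)
10. Benson, H.P.: An improved definition of proper efficiency for vector maximization with respect to cones. J. Math. Anal. Appl. **71**, 232–241 (1979)
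11. Rudin, W.: Functional Analysis, 2nd edn. McGraw-Hill, New York (1991)
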